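# Accelerated Sobolev Gradient Ascent for Wasserstein Barycenters: Primal and Dual Convergence at Rate $O(T^{-2-2/d})$

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a first-order method for the unregularized Wasserstein barycenter of bounded densities on a compact convex subset of $\mathbb R^d$. After $T$ iterations it returns dual potentials and a probability measure whose duality gap is $O(T^{-2-2/d})$, which is $O(T^{-3})$ in the plane. The earlier guarantee for Sobolev gradient ascent was $O(T^{-1/2})$, covered only the dual value, and assumed regularity of the iterates. We assume nothing about the iterates, supports or optimal maps, and the densities may vanish or be discontinuous. We also treat unbounded densities and singular inputs, and show that the exponent $2+2/d$ is optimal for the class of concave objectives underlying the analysis.

## 1 Introduction

Averages of images, shapes and posterior distributions are often most useful when they account for the displacement of mass. The Wasserstein barycenter of Agueh & Carlier (2011) is such an average. For probability measures $\mu_1,\dots,\mu_m$, $m\ge2$, and positive weights $\alpha_i$ summing to one, it minimizes

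$$\mathcal B(\nu)=\sum_{i=1}^m\frac{\alpha_i}{2}W_2^2(\mu_i,\nu).$$

Evaluating $\mathcal B$ requires solving $m$ optimal transport (OT) problems. A dual gradient needs only $c$-transforms, pushforwards and Poisson solves, all of which are fast on a regular grid. We ask how accurately $T$ such gradients can solve the problem.

### 1.1 Literature review

The closest work is Kim, Zhou, Zhu & Chen (2026), who introduced Sobolev gradient ascent (SGA) for a concave barycenter dual. Their main theorem (Theorem 6 there) bounds the best dual error by $O(M/\sqrt T)$, where $M$ is the largest gradient norm along the trajectory. It requires continuous iterates and finite $M$, and the step size depends on $M$ and on the distance to a maximizer. SGA builds on the two-marginal method of Jacobs & Léger (2020), whose ascent estimate assumes two-sided Hessian bounds on the iterates. Kim, Yao, Zhu & Chen (2025) studied a related descent-ascent method with an expensive projection.

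More recently, Xu, Zhu & Chen (2026) obtained a primal rate $O(T^{-1/2})$ by mirror descent, solving $m$ OT problems per iteration. For two marginals with bounded densities, Ganedi & Kouhkouh (2026) proved an $O(1/t)$ dual rate for a mollified ascent in continuous time. For discrete inputs on a fixed support, Dvinskikh & Tiapkin (2021) obtain a rate $\tilde O(1/T)$ by updating full transport plans.

Our optimization tools have several sources. The accelerated step is that of Nesterov (1983), in the form of Auslender & Teboulle (2006). Lan (2015) combined acceleration with cutting planes. Related recent work includes Loginov et al. (2026), on Euclidean-smooth objectives over the $\ell_1$ ball, and arXiv:2612.37288, on the transition between accelerated and cutting-plane rates. Our barrier has the hybrid form of Lee, Sidford & Wong (2015), which builds on Vaidya (1996). Extracting primal solutions from cuts follows Nemirovski, Onn & Rothblum (2010); see also Gladin (2026). Log-determinant bounds of the kind we use are familiar from the second-order perceptron (Cesa-Bianchi et al., 2005).

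### 1.2 Contribution and limitation

We parametrize the potentials by simplex-valued fields that prescribe their Laplacians. On these fields the dual is smooth in $\dot H^{-1}$ (Lemma 1), and averaged gradients yield a primal solution by an explicit formula (Lemma 2). This gives a simple $O(T^{-2})$ method (Theorem 4).

Our main result, Theorem 6, also uses the compactness of these fields in $\dot H^{-1}$. It reaches $O(T^{-2-2/d})$ for both the primal and the dual error, with parameters computed from the inputs and no $c$-concave projection. In dimensions $d\le3$, Corollary 7 improves on the exponent $1/2$ for arbitrary probability measures.

These guarantees concern new algorithms, not the unmodified SGA iteration. As in Kim et al. (2026), the analysis is in the continuum with exact evaluations, so it does not cover grid error. The constants are exponential in $d$, and the numerical constant in Theorem 6 is far too large to predict practical performance. We report no experiments. Our lower bound concerns a class of objectives, not actual barycenter instances.

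### 1.3 Notations

Let $Q=[0,1]^d$ and $c(x,y)=|x-y|^2/2$. For $f\in C(Q)$, put $f^c(x)=\min_{y\in Q}\{c(x,y)-f(y)\}$. For almost every $x$ the minimizer is unique and equals $T_{f^c}(x)=x-\nabla f^c(x)$. We identify densities with their measures. For functions, unmarked norms and inner products are those of $L^2(Q)$, summed over components.

For $\rho\in L^2(Q)$, let $G\rho$ be the mean-zero Neumann solution of $-\Delta u=\rho-\int\rho$. The operator $G$ is self-adjoint and $G1=0$. Define the seminorm

$$\|\rho\|_{\dot H^{-1}}=\|\nabla G\rho\|=\sup\Big\{\langle\rho,\varphi\rangle:\int\varphi=0,\ \|\nabla\varphi\|\le1\Big\}.$$

Poincaré's inequality gives $\|\rho\|_{\dot H^{-1}}\le\|\rho\|/\pi$. For positive definite $H$, write $\|v\|_H^2=\langle v,Hv\rangle$.

## 2 Preliminary: the barycenter dual

For $f\in C(Q)^m$ with $\sum_i\alpha_if_i=0$, let

$$\mathcal D(f)=\sum_{i=1}^m\alpha_i\int f_i^c\,d\mu_i .$$

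This is the functional of Kim et al. (2026), with $f_m$ in the role of their $f_{\rm mix}$. Since $f_i^c(x)+f_i(y)\le c(x,y)$, we have $\mathcal D(f)\le\mathcal B(\nu)$ for every $\nu$. Hence the gap $\mathcal B(\nu)-\mathcal D(f)$ bounds both $\mathcal B(\nu)-\min\mathcal B$ and $\sup\mathcal D-\mathcal D(f)$.

Working on $Q$ loses no generality. After rescaling, any compact convex domain $\Omega$ lies in $Q$. If the inputs are supported in $\Omega$, restricting $f$ to $\Omega$ cannot decrease $\mathcal D$, and projecting $\nu$ onto $\Omega$ cannot increase $\mathcal B$.

**Issues.** SGA moves $f_i$ in the direction $-\alpha_iG(\nu_i-\nu_m)$, where $\nu_i=(T_{f_i^c})_\#\mu_i$. For a general continuous $f_i$, the measure $\nu_i$ can have atoms, which are not in $\dot H^{-1}$ when $d\ge2$. We therefore need a set of potentials on which $\mathcal D$ is smooth, projection is cheap, and the optimal value is unchanged.

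## 3 Sobolev gradient ascent on simplex fields

Except in Corollary 7, the inputs have bounded densities. Set

$$L=3\cdot4^d d^2\max_i\frac{\|\mu_i\|_\infty}{\alpha_i^d}.$$

If every $f_i$ were $c$-concave, the numbers $\alpha_i(1-\Delta f_i/d)$ would be nonnegative and sum to one. This motivates the sets

$$\mathcal S=\Big\{p\in L^2(Q;\mathbb R^m):p_i\ge0,\ \sum_ip_i=1\Big\},\qquad
\mathcal A=\Big\{p:-1\le p_i\le2,\ \sum_ip_i=1\Big\}.$$

For $p\in\mathcal A$, define

$$f_i[p]=\frac d{\alpha_i}Gp_i,\qquad F(p)=\mathcal D(f[p]),\qquad
\nu_i[p]=(T_{f_i[p]^c})_\#\mu_i,\qquad g_i(p)=-d\,G\nu_i[p].$$

The potentials are $C^1$ and satisfy $\sum_i\alpha_if_i[p]=0$. Write $\ell_p(q)=F(p)+\langle g(p),q-p\rangle$.

**Lemma 1 (Smoothness).** *For $p,q\in\mathcal A$, each $\nu_i[p]$ has a bounded density, and*

$$0\le\ell_p(q)-F(q)\le\frac L4\|q-p\|_{\dot H^{-1}}^2.\tag{1}$$

**Lemma 2 (Barycenter recovery).** *Let $p^1,\dots,p^N\in\mathcal A$, and let $\lambda$ be a probability vector. Put*

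$$U_i=-G\sum_k\lambda_k\nu_i[p^k],\qquad \nu=1+\Delta\max_iU_i,\tag{2}$$

*where the Neumann Laplacian is understood by even reflection (Appendix A.3). Then $\nu$ is a probability measure on $Q$, and*

$$\mathcal B(\nu)\le\max_{q\in\mathcal S}\sum_k\lambda_k\ell_{p^k}(q).$$

Both of our methods use the same step. A *model* consists of a Hilbert space $X$, a closed convex set $K\subset X$, and a bounded linear map $J:X\to L^2(Q;\mathbb R^m)$ such that

$$J(K)\subset\mathcal A,\qquad \|Jv\|_{\dot H^{-1}}^2\le2\|v\|_X^2.\tag{3}$$

A *$\zeta$-projection* of $z\in X$ is a point $\bar z\in K$ with $\langle z-\bar z,\xi-\bar z\rangle_X\le\zeta$ for all $\xi\in K$. The exact projection has $\zeta=0$.

> **Algorithm 1: $\mathrm{Step}(p,z,\tau,\zeta)$**, for $p\in\mathcal A$, $z\in X$, $0<\tau\le1$.
> 1. Take a $\zeta$-projection $\bar z$ of $z$, and set $\hat p=(1-\tau)p+\tau J\bar z$.
> 2. Take a $\zeta$-projection $z^+$ of $z+J^*g(\hat p)/(L\tau)$.
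> 3. Set $p^+=(1-\tau)p+\tau Jz^+$, and return $(\hat p,p^+,z^+)$.

**Lemma 3 (One step).** *With $v=z-z^+$, every $\xi\in K$ satisfies*

$$\tau\big(\ell_{\hat p}(J\xi)-F(p)\big)\le F(p^+)-F(p)+L\tau^2\Big(\langle v,z-\xi\rangle_X-\tfrac12\|v\|_X^2+2\zeta\Big).$$

The simplest model is $X=L^2(Q;\mathbb R^m)$, $K=\mathcal S$, $J=\mathrm{id}$. A step then uses $m$ $c$-transforms, $m$ pushforwards, $2m$ Poisson solves, and a pointwise projection onto the simplex.

**Theorem 4 (Rate with momentum).** *In this model, start from the constant field $p^0=z^0=(\alpha_1,\dots,\alpha_m)$. Let $\tau_1=1$, define $\tau_t\in(0,1)$ for $t\ge2$ by $\tau_t^{-2}-\tau_t^{-1}=\tau_{t-1}^{-2}$, and set*

$$(\hat p^t,p^t,z^t)=\mathrm{Step}(p^{t-1},z^{t-1},\tau_t,0).$$

*Form $\nu$ by (2) from $\hat p^1,\dots,\hat p^T$ with weights $\lambda_t=\tau_T^2/\tau_t$. Then*

$$\mathcal B(\nu)-\mathcal D(f[p^T])\le\frac{4L}{(T+1)^2}.$$

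## 4 Wasserstein barycenter computation beyond $T^{-2}$

In $\dot H^{-1}$, the set $\mathcal S$ lies within $O(n^{-1/d})$ of a subspace of dimension $mn$. If $T$ cuts could resolve about $T$ dimensions while acceleration handled the rest, the error would be $(T^{-1/d})^2/T^2$. We achieve this by letting a cutting-plane procedure choose the point $z$ in Algorithm 1.

Fix $\delta=1/50$ and $\beta=25$. The procedure works in a Euclidean space $E$. In round $k$ it presents a point $z_k$, receives a nonzero vector $b_k$, and stores a positive multiple $a_k$ of it. Define

$$s_l(z)=1-\langle a_l,z-z_l\rangle,\qquad \bar a_l=\frac{a_l}{s_l(z)},\qquad H_k(z)=I+\sum_{l\le k}\bar a_l\bar a_l^\top,$$

$$\Phi_k(z)=\tfrac12\|z\|^2-\sum_{l\le k}\log s_l(z)+\tfrac\beta2\log\det H_k(z)$$

on the set where all $s_l>0$. With $\sigma_l=\|\bar a_l\|_{H_k^{-1}}^2\le1$, differentiation gives

$$\nabla\Phi_k=z+\sum_{l\le k}(1+\beta\sigma_l)\bar a_l.\tag{4}$$

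> **Algorithm 2: Localization.** Start with $z_1=0$ and $H_0=I$. On receiving $b_k$:
> 1. Set $\theta_k=\delta/\|b_k\|_{H_{k-1}(z_k)^{-1}}$, $a_k=\theta_kb_k$, and $z=z_k$.
> 2. While $\eta:=\|\nabla\Phi_k(z)\|_{H_k(z)^{-1}}>\delta$, replace $z$ by $z-\frac{\delta}{100\eta}H_k(z)^{-1}\nabla\Phi_k(z)$.
> 3. Set $z_{k+1}=z$.
>
> After $N$ rounds, evaluate all quantities for $\Phi_N$ at $z_{N+1}$ and return the weights
> $$w_k=\frac{\theta_k}{s_k}\Big(1+\beta\sigma_k-\langle\bar a_k,H_N^{-1}\nabla\Phi_N\rangle\Big).$$

**Lemma 5 (Localization certificate).** *For any adaptively chosen nonzero vectors $b_k$, each while loop takes at most $1800$ steps. The weights $w_k$ are positive, and every $\xi\in E$ satisfies*

$$\sum_{k=1}^Nw_k\big(\langle b_k,z_k-\xi\rangle-1\big)\le\tfrac12\|\xi\|^2+\tfrac\beta2\log\det\Big(I+\sum_kb_kb_k^\top\Big)-\delta^2(3N-2).\tag{5}$$

### 4.1 Localized Sobolev gradient ascent

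For $h=2^{-j}$, divide $Q$ into cubes of side $h$. Let $V_h$ be the space of $\mathbb R^m$-valued functions constant on each cube, and let $P_h$ be the $L^2$ projection onto it. Put $A=I-\Delta_h$, where $\Delta_h$ is the cell-centered Neumann difference Laplacian. We use

$$X=V_h\times L^2(Q;\mathbb R^m),\qquad \|(v',v'')\|_X^2=\|v'\|_{A^{-1}}^2+h^2\|v''\|^2,$$

$$K=(\mathcal S\cap V_h)\times\mathcal S,\qquad J(v',v'')=v'+v''-P_hv''.\tag{6}$$

Lemma 11 verifies that this is a model. Every $q\in\mathcal S$ equals $J(P_hq,q)$, so the auxiliary mesh introduces no approximation.

> **Algorithm 3: Localized SGA.** Start with $p=(\alpha_1,\dots,\alpha_m)$. For phases $j=0,1,2,\dots$, use model (6) with
> $$h=2^{-j},\quad \tau=h^{2d/(d+2)},\quad \varepsilon=L\tau h^2,\quad N=\lceil10^8m/\tau\rceil,\quad \rho=\delta\sqrt N.$$
> Restart Algorithm 2 on $E=V_h$ with the $L^2$ inner product. For $k=1,\dots,N$:
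> 1. Set $z=(z_k/\rho,0)$ and compute $(\hat p,p^+,z^+)=\mathrm{Step}(p,z,\tau,h^2)$.
> 2. If $F(p^+)\ge F(p)+\tau\varepsilon$, *accept*: set $p=p^+$ and return to line 1.
> 3. Otherwise *reject*: record $\hat p^k=\hat p$, write $z-z^+=(v',v'')$, and put $\gamma_k=\|v'\|_{A^{-1}}$.
> 4. If $\gamma_k=0$, end the phase with all weight $\lambda$ on index $k$. Otherwise send $b_k=A^{-1}v'/(\rho h\gamma_k)$ to Algorithm 2.
>
> If all $N$ rounds are completed, take $\lambda_k\propto w_k/\gamma_k$. At the end of the phase, output $f[p]$ and the measure (2) formed from the recorded $\hat p^k$ and $\lambda$.

Every call of Algorithm 1 counts as an iteration, whether accepted or rejected. An iteration evaluates one gradient $g(\hat p)$ and one value $F(p^+)$.

**Theorem 6 (Main theorem: primal and dual convergence rate).** *Let $d\ge1$, let $\mu_1,\dots,\mu_m$ have bounded densities on $Q$, and put $C=2\cdot10^9$. For every $T\ge Cm$, the latest output $(f,\nu)$ of Algorithm 3 after $T$ iterations satisfies*

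$$\mathcal B(\nu)-\mathcal D(f)\le4L\Big(\frac{Cm}{T}\Big)^{2+2/d}.$$

*In particular, the same bound holds for $\sup\mathcal D-\mathcal D(f)$ and for $\mathcal B(\nu)-\min\mathcal B$.*

Because $L$ is linear in the density bound, the result extends to rougher inputs.

**Corollary 7 (General inputs).** *Fix $T\ge Cm$. After the preprocessing in Appendix A.7, $T$ iterations give the following gaps for the original inputs.*

1. *If all $\mu_i\in L^r(Q)$, where $1<r<\infty$, the gap is $O(T^{-(2+2/d)(1-1/r)})$.*
2. *For arbitrary probability measures on $Q$, the gap is $O(T^{-2/d})$.*

*The constants depend only on $d$, $m$, the weights and, in case 1, $\max_i\|\mu_i\|_{L^r}^r$.*

Let $\mathcal F_L$ be the class of differentiable functions on $L^2(Q;\mathbb R^m)$ that satisfy (1) everywhere, with $g=\nabla F$, and attain their global maximum in $\mathcal S$.

**Proposition 8 (Optimal exponent for $\mathcal F_L$).** *For $F\in\mathcal F_L$, the iterate of Algorithm 3 satisfies the bound of Theorem 6 for $\max F-F(p)$. Conversely, every deterministic method making $T\ge1$ value-and-gradient queries has error at least $c_dLT^{-2-2/d}$ on some $F\in\mathcal F_L$, where $c_d>0$ depends only on $d$.*

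**Remark 9 (Auxiliary work).** Fix $m$, $L$ and $d\ge2$. In a phase with accuracy $\varepsilon$, Algorithm 2 and the projections in $V_h$ cost $\tilde O(\varepsilon^{-d/2})$ arithmetic operations per iteration (Appendix A.9). This is nearly linear in the size of a grid with spacing $\sqrt\varepsilon$. Forming $\nu$ requires storing the recorded gradients or recomputing them in a second run.

## A Technical Details

### A.1 Technical Lemmas

Repeated reflection in the faces of $Q$ defines a $1$-Lipschitz map $\mathrm{fold}:\mathbb R^d\to Q$. We extend functions on $Q$ by composing with this map, and also view them on the torus $\mathbb T=\mathbb R^d/(2\mathbb Z)^d$. Their integrals over $\mathbb T$ are $2^d$ times those over $Q$. The extension of $G\rho$ solves the periodic Poisson equation, so it is $C^1$ when $\rho$ is bounded.

The extended $c$-transform satisfies

$$f^c(x)=\min_{y\in\mathbb R^d}\{c(x,y)-f(y)\}\qquad(x\in\mathbb R^d).\tag{7}$$

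Indeed, both sides are invariant under the reflections, and for $x\in Q$ folding $y$ cannot increase the expression. In particular, $|x|^2/2-f^c$ is convex, so $\Delta f^c\le d$ on $\mathbb T$. Where the minimizer in (7) is unique, it commutes with reflections and lies in $Q$ for $x\in Q$.

The next proof uses two known principles. Convex envelopes preserve suitable supersolution inequalities (Alvarez et al., 1997), and their Monge–Ampère measures live on the contact set, as exploited by Berman & Boucksom (2010). We prove the forms needed here.

**Lemma 10.** *Let $f,\tilde f$ be Lipschitz on $Q$. Suppose their extensions satisfy $d-\Delta f\le\Lambda$ and $d-\Delta\tilde f\le\Lambda$ in distributions. Then $T_{f^c}$ pushes Lebesgue measure on $Q$ to a density at most $(\Lambda/d)^d$. Moreover, with $\varphi=\tilde f-f$,*

$$R:=f^c-\varphi\circ T_{f^c}-\tilde f^c\ge0,\qquad \int_QR\le3(\Lambda/d)^{d-1}\|\nabla\varphi\|^2.$$

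*Proof.* Let $\psi=|y|^2/2-f$, and let $u$ be its convex envelope on $\mathbb R^d$. Translating $\psi$ by a period adds an affine function. Therefore $u-|y|^2/2$ is periodic.

Since $\Delta\psi\le\Lambda$, the heat semigroup gives

$$e^{s\Delta}u-s\Lambda\le e^{s\Delta}\psi-s\Lambda\le\psi.$$

The left side is convex, hence at most $u$. Dividing $e^{s\Delta}u-u\le s\Lambda$ by $s$ and letting $s\downarrow0$ yields $\Delta u\le\Lambda$. The positive semidefinite matrix measure $D^2u$ is thus a bounded function with trace at most $\Lambda$. In particular, $\nabla u$ is Lipschitz.

By (7), the Legendre transforms satisfy $u^*=\psi^*=|x|^2/2-f^c$. Where this function is differentiable, $\nabla u(y)=x$ has the unique solution $y=T_{f^c}(x)$. This point maximizes $\langle x,y\rangle-\psi(y)$, so $u(y)=\psi(y)$. The area formula for $\nabla u:\mathbb T\to\mathbb T$ gives

$$\int_{\mathbb T}\chi\circ T_{f^c}=\int_{\mathbb T}\chi\det D^2u\tag{8}$$

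for bounded Borel $\chi$. The arithmetic–geometric mean inequality now gives the density bound. Taking $\chi=\psi-u$ shows that $u=\psi$ almost everywhere on $\{\det D^2u>0\}$.

Define $\tilde\psi,\tilde u$ in the same way, and put

$$w=u-\tilde u,\qquad \Theta=\int_0^1\operatorname{cof}\big(sD^2u+(1-s)D^2\tilde u\big)\,ds.$$

Each eigenvalue of the integrand is a product of $d-1$ nonnegative numbers with sum at most $\Lambda$. Since $(d/(d-1))^{d-1}<3$, we obtain $0\preceq\Theta\preceq3(\Lambda/d)^{d-1}I$. This also holds for $d=1$, where $\Theta=1$.

Cofactors of smooth Hessians are divergence-free. Mollifying $u,\tilde u$ and using dominated convergence therefore gives, for periodic Lipschitz $\chi$,

$$\int_{\mathbb T}\chi\,(\det D^2\tilde u-\det D^2u)=\int_{\mathbb T}\nabla\chi\cdot\Theta\nabla w.\tag{9}$$

The definition of the $c$-transform gives $R\ge0$, and likewise $\tilde R:=\tilde f^c+\varphi\circ T_{\tilde f^c}-f^c\ge0$. By (8) and (9),

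$$S:=\int_{\mathbb T}(R+\tilde R)=\int_{\mathbb T}\varphi\,(\det D^2\tilde u-\det D^2u)=\int_{\mathbb T}\nabla\varphi\cdot\Theta\nabla w.$$

Now $\varphi=\psi-\tilde\psi$. Thus $w\le\varphi$ where $\tilde u=\tilde\psi$, and $w\ge\varphi$ where $u=\psi$. Applying (9) to $\chi=w$ gives $\int_{\mathbb T}\nabla w\cdot\Theta\nabla w\le S$. By Cauchy–Schwarz,

$$S^2\le S\int_{\mathbb T}\nabla\varphi\cdot\Theta\nabla\varphi.$$

Hence $\int_{\mathbb T}R\le S\le3(\Lambda/d)^{d-1}\int_{\mathbb T}|\nabla\varphi|^2$. Divide by $2^d$. ∎

**Lemma 11.** *The construction (6) satisfies (3). If $b_k\in V_h$ and $\sum_k\|b_k\|_A^2\le S$ with $S>0$, then*

$$\log\det\Big(I+\sum_kb_kb_k^\top\Big)\le3mS^{d/(d+2)}.$$

*Proof.* The inclusion $J(K)\subset\mathcal A$ follows from $P_h\mathcal S\subset\mathcal S$.

Take a mean-zero $\varphi$ with $\|\nabla\varphi\|\le1$. For cubes $B,B'$ adjacent in direction $r$, the averages of $\varphi$ satisfy $\varphi_{B'}-\varphi_B=h^{1-d}\int t\,\partial_r\varphi$. Here $t$ is the tent function on $B\cup B'$ that equals one on the common face and zero on the two opposite faces. Since $\int t=h^d$, Jensen's inequality gives

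$$h^{d-2}|\varphi_{B'}-\varphi_B|^2\le\int t\,|\partial_r\varphi|^2.$$

The tents in each direction sum to at most one. Summing over adjacent pairs gives $\langle P_h\varphi,-\Delta_hP_h\varphi\rangle\le1$, so $\|P_h\varphi\|_A^2\le1+\pi^{-2}$. Poincaré's inequality on each cube gives $\|\varphi-P_h\varphi\|\le h/\pi$. Therefore

$$\langle Jv,\varphi\rangle=\langle v',P_h\varphi\rangle+\langle v'',\varphi-P_h\varphi\rangle\le(1+2\pi^{-2})^{1/2}\|v\|_X,$$

which proves (3).

The discrete cosine basis diagonalizes $A$. For $n\in\{0,\dots,h^{-1}-1\}^d$, each of the $m$ components has eigenvalue

$$1+4h^{-2}\sum_r\sin^2(\pi n_rh/2)\ge1+4|n|^2\ge(1+|n|_\infty)^2.$$

Thus at most $mr^d$ eigenvalues are at most $r^2$. Let $(e_l,\kappa_l)$ be orthonormal eigenpairs, and put $t_l=\sum_k\langle b_k,e_l\rangle^2$. Then $\sum_l\kappa_lt_l\le S$.

For $t\ge0$ and $a>0$, we have $\log(1+t)\le at+\log_+(1/a)$. Apply Hadamard's inequality and then this bound with $a=\kappa_l/R^2$, for $R>0$:

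$$\log\det\Big(I+\sum_kb_kb_k^\top\Big)\le\frac S{R^2}+\sum_l\log_+\frac{R^2}{\kappa_l}\le\frac S{R^2}+\int_0^R2mr^{d-1}dr.$$

Choose $R=S^{1/(d+2)}$. ∎

### A.2 Proof to Lemma 1

For $p\in\mathcal A$,

$$d-\Delta f_i[p]=d+\frac d{\alpha_i}\Big(p_i-\int p_i\Big)\le\frac{4d}{\alpha_i}.$$

Apply Lemma 10 to $f_i[p]$ and $f_i[q]$ with $\Lambda=4d/\alpha_i$, and call the remainder $R_i$. It gives $\nu_i[p]\le\|\mu_i\|_\infty(4/\alpha_i)^d$. Self-adjointness of $G$ gives

$$\langle g(p),q\rangle=-\sum_i\alpha_i\int f_i[q]\,d\nu_i[p].\tag{10}$$

Consequently $\ell_p(q)-F(q)=\sum_i\alpha_i\int R_i\,d\mu_i$. Since $R_i\ge0$, this sum is nonnegative and at most

$$\sum_i3\alpha_i\|\mu_i\|_\infty\Big(\frac4{\alpha_i}\Big)^{d-1}\frac{d^2}{\alpha_i^2}\|q_i-p_i\|_{\dot H^{-1}}^2\le\frac L4\|q-p\|_{\dot H^{-1}}^2.\qquad∎$$

### A.3 Proof to Lemma 2

Taking the maximum of potentials is a classical construction in potential theory. See Kim & Ruan (2021) for the related subharmonic order in quadratic OT.

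Write $\bar\nu_i=\sum_k\lambda_k\nu_i[p^k]$ and $U=\max_iU_i$. Each $U_i+|y|^2/(2d)$ has Laplacian $\bar\nu_i\ge0$ on $\mathbb R^d$, so their maximum is subharmonic. Thus $1+\Delta U$ is a nonnegative measure on $\mathbb T$ of mass $2^d$. The precise meaning of (2) is

$$\nu=2^{-d}\,\mathrm{fold}_\#(1+\Delta U),$$

which is a probability measure on $Q$.

For $\varphi\in C(Q)$, we have $\Delta\varphi^c\le d$ on $\mathbb T$. Its mollifications $\chi_s$ satisfy the same bound and converge uniformly. Since $U-U_i\ge0$ and $\int U_i=0$,

$$\int\varphi^c\,d(\nu-\bar\nu_i)=\lim_{s\downarrow0}2^{-d}\int_{\mathbb T}(U-U_i)\Delta\chi_s\le d\int_QU.$$

Kantorovich duality states that $\frac12W_2^2(\mu,\nu)=\sup_{\varphi\in C(Q)}\{\int\varphi\,d\mu+\int\varphi^c\,d\nu\}$. It follows that

$$\mathcal B(\nu)\le\sum_i\frac{\alpha_i}2W_2^2(\mu_i,\bar\nu_i)+d\int_QU.\tag{11}$$

On the other hand, (10) gives

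$$\ell_p(q)=\sum_i\alpha_i\int c\big(x,T_{f_i[p]^c}(x)\big)\,d\mu_i+\langle g(p),q\rangle.$$

For each $i$, the $\lambda$-average of these transport plans couples $\mu_i$ with $\bar\nu_i$. Hence

$$\sum_k\lambda_k\ell_{p^k}(q)\ge\sum_i\frac{\alpha_i}2W_2^2(\mu_i,\bar\nu_i)+d\sum_i\langle U_i,q_i\rangle.$$

Choose $q(y)$ to put all its weight on the first index maximizing $U_i(y)$. The right side then equals that of (11). ∎

### A.4 Proofs to Lemma 3 and Theorem 4

The first projection gives

$$\|z^+-\bar z\|_X^2=\|v\|_X^2-\|z-\bar z\|_X^2+2\langle z-\bar z,z^+-\bar z\rangle_X\le\|v\|_X^2+2\zeta.$$

Since $p^+-\hat p=\tau J(z^+-\bar z)$, inequalities (1) and (3) imply

$$F(p^+)\ge(1-\tau)F(p)+\tau\ell_{\hat p}(Jz^+)-L\tau^2\big(\tfrac12\|v\|_X^2+\zeta\big).$$

The second projection gives

$$\ell_{\hat p}(J\xi)-\ell_{\hat p}(Jz^+)\le L\tau\big(\langle v,z-\xi\rangle_X-\|v\|_X^2+\zeta\big).$$

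Combining the last two inequalities proves Lemma 3.

In the setting of Theorem 4, divide that lemma by $\tau_t^2$. For $q\in\mathcal S$, with the convention $\tau_0^{-2}=0$,

$$\tau_t^{-1}\ell_{\hat p^t}(q)\le\tau_t^{-2}F(p^t)-\tau_{t-1}^{-2}F(p^{t-1})+\frac L2\big(\|z^{t-1}-q\|^2-\|z^t-q\|^2\big).$$

Sum over $t$, using $\sum_t\tau_t^{-1}=\tau_T^{-2}$ and $\|z^0-q\|^2\le2$. This yields $\sum_t\lambda_t\ell_{\hat p^t}(q)\le F(p^T)+L\tau_T^2$. The recursion gives $\tau_t^{-1}\ge\tau_{t-1}^{-1}+1/2$, so $\tau_T\le2/(T+1)$. Apply Lemma 2. ∎

### A.5 Proof to Lemma 5

**Barrier estimates.** By Cauchy–Binet, $\det H_k$ is a nonnegative combination of products of factors $s_l^{-2}$. These products are log-convex, so $V=\frac12\log\det H_k$ is convex. Along a direction $v$,

$$V''=\tfrac12\operatorname{tr}(H_k^{-1}H_k'')-\tfrac12\operatorname{tr}\big((H_k^{-1}H_k')^2\big)\le3\sum_l\sigma_l\langle\bar a_l,v\rangle^2\le3\|v\|_{H_k}^2.$$

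The function $\Phi_k-\beta V$ has Hessian $H_k$, so $\nabla^2\Phi_k\preceq76H_k$.

The function $\Phi_k-\beta V$ is also self-concordant. At $z+v$ it therefore exceeds its tangent at $z$ by at least $r-\log(1+r)$, where $r=\|v\|_{H_k(z)}$ (Nesterov, 2004, Theorem 4.1.7). Since $V$ is convex, the same holds for $\Phi_k$. If $\eta=\|\nabla\Phi_k(z)\|_{H_k(z)^{-1}}\le1/2$, optimizing over $r$ gives

$$\Phi_k(z)-\inf\Phi_k\le-\eta-\log(1-\eta)\le\eta^2.\tag{12}$$

**Adding a cut.** Put $H=H_{k-1}(z_k)$. Inductively, $\|\nabla\Phi_{k-1}(z_k)\|_{H^{-1}}\le\delta$. Also $s_k(z_k)=1$ and $\|a_k\|_{H^{-1}}=\delta$.

By the Sherman–Morrison formula, adding $a_k$ decreases each old $\sigma_l$ by $\langle\bar a_l,H^{-1}a_k\rangle^2/(1+\delta^2)$. These decreases sum to at most $\delta^2$, because $\sum_{l<k}\bar a_l\bar a_l^\top\preceq H$. The new $\sigma_k$ is at most $\delta^2$. Using (4), $\|\bar a_l\|_{H^{-1}}\le1$ and $H_k(z_k)\succeq H$, we obtain

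$$\|\nabla\Phi_k(z_k)\|_{H_k(z_k)^{-1}}\le\delta+(1+\beta\delta^2)\delta+\beta\delta^2\le3\delta.$$

By (12),

$$\inf\Phi_k\ge\Phi_k(z_k)-9\delta^2=\Phi_{k-1}(z_k)+\tfrac\beta2\log(1+\delta^2)-9\delta^2\ge\inf\Phi_{k-1}+3\delta^2.\tag{13}$$

Each move in the while loop has $H_k(z)$-norm $\delta/100$, so each slack changes by a relative amount at most $\delta/100$. The move stays in the domain, and $\nabla^2\Phi_k\preceq100H_k(z)$ along it. It decreases $\Phi_k$ by at least $\eta\delta/100-50(\delta/100)^2\ge\delta^2/200$. The initial excess is at most $9\delta^2$, so there are at most $1800$ moves. This closes the induction. Since $\inf\Phi_0=0$, (13) gives $\inf\Phi_N\ge3\delta^2N$.

**The certificate.** Evaluate at $z=z_{N+1}$, and put

$$e=H_N^{-1}\nabla\Phi_N,\quad r_k=\langle\bar a_k,e\rangle,\quad \omega_k=1+\beta\sigma_k,\quad \omega_k'=\omega_k-r_k,\quad t_k=\frac{1+\theta_k}{s_k}.$$

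The stopping rule says $\|e\|^2+\sum_kr_k^2\le\delta^2$. Thus $\omega_k'\ge1/2$ and $w_k=\omega_k'\theta_k/s_k>0$. From $H_Ne=\nabla\Phi_N$ and (4), we have $\sum_k\omega_k'\bar a_k=e-z$. Since $\langle a_k,z_k-z\rangle=s_k-1$,

$$\sum_kw_k\big(\langle b_k,z_k-\xi\rangle-1\big)=\sum_k\omega_k'(1-t_k)+\langle e-z,z-\xi\rangle.\tag{14}$$

The function $u\mapsto\log\det(I+\sum_k\exp(2u_k)\bar a_k\bar a_k^\top)$ is convex, again by Cauchy–Binet. Its gradient at zero is $(2\sigma_k)_k$. Evaluate it at $u_k=-\log t_k$, noting that $\bar a_k/t_k=\frac{\theta_k}{1+\theta_k}b_k$. This gives

$$\Gamma:=\log\det\Big(I+\sum_kb_kb_k^\top\Big)\ge\log\det H_N-2\sum_k\sigma_k\log t_k.$$

Together with $-\log s_k\le\log t_k$, it implies

$$3\delta^2N\le\Phi_N(z)\le\tfrac12\|z\|^2+\sum_k\omega_k\log t_k+\tfrac\beta2\Gamma.$$

For $t>0$, the expression $\omega_k\log t-\omega_k'(t-1)$ is largest at $t=\omega_k/\omega_k'$. Using $\log t\le t-1$, its maximum is at most $r_k^2/\omega_k'\le2r_k^2$. Hence

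$$\sum_k\omega_k'(1-t_k)\le\tfrac12\|z\|^2+\tfrac\beta2\Gamma-3\delta^2N+2\sum_kr_k^2.$$

Finally, completing the square gives $\frac12\|z\|^2+\langle e-z,z-\xi\rangle\le\frac12\|\xi\|^2+\frac12\|e\|^2$. Substituting both bounds into (14) proves (5). ∎

### A.6 Proof to Theorem 6

All points at which $F$ or $g$ is evaluated lie in the convex set $\mathcal A$, and $F(p)$ never decreases.

**Each phase ends with gap at most $4\varepsilon$.** Consider a rejection and fix $q\in\mathcal S$. Apply Lemma 3 with $\xi=(P_hq,q)$ and $z=(z_k/\rho,0)$:

$$\ell_{\hat p^k}(q)\le F(p)+\varepsilon+L\tau\big(\langle v,z-\xi\rangle_X-\tfrac12\|v\|_X^2+2h^2\big).$$

Because $\|q\|\le1$, the second component of $v$ contributes

$$h^2\big(-\langle v'',q\rangle-\tfrac12\|v''\|^2\big)\le h^2/2.$$

If $\gamma_k=0$, the first component contributes zero, and Lemma 2 gives the claim. Otherwise the first component contributes

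$$h\gamma_k\langle b_k,z_k-\rho P_hq\rangle-\tfrac12\gamma_k^2\le h\gamma_k\big(\langle b_k,z_k-\rho P_hq\rangle-1\big)+h^2/2.$$

Writing $p^{\rm end}$ for the final point of the phase, we obtain

$$\ell_{\hat p^k}(q)\le F(p^{\rm end})+4\varepsilon+L\tau h\gamma_k\big(\langle b_k,z_k-\rho P_hq\rangle-1\big).\tag{15}$$

After $N$ cuts, $\sum_k\|b_k\|_A^2=N/(\rho h)^2=(\delta h)^{-2}$. Lemma 11 bounds the log-determinant in (5) by $3m\delta^{-2}/\tau$. Also $\|\rho P_hq\|^2\le\delta^2N$. At the point $\rho P_hq$, the right side of (5) is therefore at most

$$\delta^2\Big(-\frac52N+\frac{75m}{2\delta^4\tau}+2\Big)\le0,$$

since $N\ge10^8m/\tau=16m/(\delta^4\tau)$. Averaging (15) with weights $\lambda_k\propto w_k/\gamma_k$ gives

$$\sum_k\lambda_k\ell_{\hat p^k}(q)\le F(p^{\rm end})+4\varepsilon\qquad\text{for all }q\in\mathcal S.\tag{16}$$

The weights do not depend on $q$, so Lemma 2 proves the claim.

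**Counting iterations.** Index the parameters by the phase $j$. Then $\varepsilon_j=L\tau_j^{2+2/d}$ and $\varepsilon_{j-1}\le16\varepsilon_j$. At the start of phase $j\ge1$, the previous output gives

$$\min\mathcal B-F(p)\le64\varepsilon_j.$$

This also holds for $j=0$, because initially $F(p)=0$ and $\min\mathcal B\le d/2\le L=\varepsilon_0$.

Each acceptance gains at least $\tau_j\varepsilon_j$, and $F\le\min\mathcal B$ on $\mathcal A$. Phase $j$ thus has at most $64/\tau_j$ acceptances and $N_j$ rejections. It terminates within $1.1\cdot10^8m/\tau_j$ iterations. Since $2^{2/3}\le\tau_j/\tau_{j+1}\le4$, phases $0,\dots,j$ together use at most $3\cdot10^8m/\tau_j$ iterations.

If $T\ge Cm$, phase $0$ has finished. Let $j$ be the last finished phase. Then $T\le3\cdot10^8m/\tau_{j+1}\le Cm/\tau_j$. The gap is at most

$$4\varepsilon_j=4L\tau_j^{2+2/d}\le4L(Cm/T)^{2+2/d}.\qquad∎$$

### A.7 Proof to Corollary 7

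Every $c$-transform on $Q$ is $\sqrt d$-Lipschitz. By Kantorovich duality, replacing each $\mu_i$ by $\mu_i'$ changes both $\mathcal D(f)$ and $\mathcal B(\nu)$ by at most $\sqrt d\max_iW_1(\mu_i,\mu_i')$. Put $a=2+2/d$. Running Algorithm 3 on bounded densities $\mu_i'$ therefore gives, for the original inputs, a gap

$$O\Big(T^{-a}\max_i\|\mu_i'\|_\infty+\max_iW_1(\mu_i,\mu_i')\Big).$$

In case 1, take $M=T^{a/r}$ and $\mu_i'=\min(\mu_i,M)+\int(\mu_i-M)_+$. Then $\mu_i'\le M+1$ and $W_1(\mu_i,\mu_i')\le\sqrt d\,\|\mu_i\|_{L^r}^rM^{1-r}$.

In case 2, take $n=\lceil T^{2/d}\rceil$. Partition $Q$ into cubes of side $1/n$, and spread the mass of each cube uniformly over it. Then $\mu_i'\le n^d$ and $W_1(\mu_i,\mu_i')\le\sqrt d/n$. Substitution gives both rates. ∎

### A.8 Proof to Proposition 8

The derivation of (16) uses only (1). Taking $q$ to be a maximizer gives $\max F-F(p^{\rm end})\le4\varepsilon$. The gradient vanishes at a global maximizer, so (1) bounds the initial error by $L$. The count in Appendix A.6 now applies with $\max F$ in place of $\min\mathcal B$.

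For the lower bound we use the smoothed resisting oracle of Guzmán & Nemirovski (2015). Let $l=\lceil(T+1)^{1/d}\rceil$ and $n=l^d$. Place a rescaled copy $\varphi_k$ of a fixed smooth mean-zero bump inside each cube of side $1/l$, normalized by $\|\nabla\varphi_k\|=1$. Then

$$r:=\tfrac12\|\varphi_k\|_{L^1}=c\,l^{-1-d/2},$$

with $c>0$ depending only on $d$. Define $\vartheta(p)=(\langle p_1,\varphi_k\rangle)_{k\le n}$. Bessel's inequality gives $|\vartheta(p)|\le\|p\|_{\dot H^{-1}}$. Every vector in $\{-r,r\}^n$ is attained on $\mathcal S$: take $p_1=\frac12+\frac12\sum_k\pm\operatorname{sign}\varphi_k$ and $p_2=1-p_1$.

Treat the method's output as query $T+1$, and repeat it until there are $n$ queries. At query $p^t$, choose an unused index $k_t$ maximizing $|\vartheta_k(p^t)|$, and let $s_t\in\{-1,1\}$ be the sign of that coordinate. With $\eta=r/(2n)$ and $\gamma=\eta/4$, set

$$u_t(x)=\max\Big\{-r,\ \max_{i\le t}\big(s_ix_{k_i}-(i-1)\eta\big)\Big\},\qquad
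\tilde u_t(x)=\min_w\Big\{u_t(x+w)+\frac{|w|^2}{2\gamma}\Big\}.$$

Since $u_t$ is convex and $1$-Lipschitz, the minimizing $w$ has norm at most $\gamma$. The Moreau envelope $\tilde u_t$ is convex, has a $1/\gamma$-Lipschitz gradient, and satisfies $\max(-r,u_t-\gamma/2)\le\tilde u_t\le u_t$.

Answer query $t$ using $F_t=-(L\gamma/2)\,\tilde u_t\circ\vartheta$. At $\vartheta(p^t)$, every later affine piece lies at least $\eta$ below piece $t$. Thus $u_n=u_t$ within distance $\eta/2$ of this point, and $\tilde u_n=\tilde u_t$ within distance $\eta/4$. All answers are therefore consistent with $F_n$.

The function $F_n$ satisfies (1). Its global maximum is attained at a field in $\mathcal S$ with $\vartheta_{k_i}=-s_ir$ for all $i$, where $\tilde u_n=-r$. Hence $F_n\in\mathcal F_L$. At the output, $\tilde u_n\ge-T\eta-\gamma/2\ge-r/2$. The error is at least

$$\frac{L\gamma r}{4}=\frac{Lr^2}{32n}\ge c_dLT^{-2-2/d}.\qquad∎$$

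### A.9 Supplement to Remark 9

Algorithm 2 stays in the span of its cuts. Maintaining an orthonormal basis of this span makes each round cost $O(Nmh^{-d}+N^3)$, by Lemma 5.

Projection onto $K$ separates into its two components. The second is a pointwise simplex projection. The first minimizes $\frac12\|a-w\|_{A^{-1}}^2$ over $a\in\mathcal S\cap V_h$, for a given $w$. In $L^2$ this problem has condition number at most $1+4dh^{-2}$, and its gradient is computed by fast cosine transforms.

A feasible point within $L^2$ distance $h^2/(\|w\|+3)$ of the minimizer is an $h^2$-projection. Moreover, $\|w\|$ is polynomially bounded in $1/h$: the move lengths in Algorithm 2 give $\|z_k\|\le N$, and Appendix A.2 bounds $g$ uniformly. Accelerated projected gradient for strongly convex functions therefore finds such a point in $\tilde O(h^{-1})$ steps, each costing $\tilde O(h^{-d})$.

For $d\ge2$, we have $h^{-1}\le\tau^{-1}$, $h^{-d}=\tau^{-1-d/2}$ and $N=O(\tau^{-1})$. The total auxiliary work per iteration is $\tilde O(\tau^{-2-d/2})$, which is at most $\tilde O(\tau^{-d-1})=\tilde O(\varepsilon^{-d/2})$.
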